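\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\REV}{\operatorname{REV}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}
\newcommand{\cY}{\mathcal Y}
\newcommand{\norm}[1]{\lVert#1\rVert}
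\newcommand{\pos}[1]{\left[#1\right]_+}

\title{A Short Proof of Constant Regret for a First-Order\\ Online Resource Allocation Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online resource allocation with finitely many request types and
actions. Li and Zhang (2026) showed that a policy that takes one projected
block-gradient step per period has expected regret bounded independently of the
horizon, even when the fluid linear program is degenerate. Their proof tracks
the optimal solution set of this program by means of sensitivity theorems, an
error bound, and recursions for high moments. We prove the same theorem, for the
same policy, arrival model, and range of parameters, without these tools. Our
proof tracks only the optimal value, over a short window of periods. It relies
on linear programming duality, the nonexpansiveness of projections, and the
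Azuma--Hoeffding inequality.
\end{abstract}

\section{Introduction}

In online resource allocation, a decision maker holds fixed stocks of several
resources and faces a stream of $T$ requests. Each request has one of finitely
many types. Before the next request is seen, it must be rejected or served by
one of finitely many actions, which yields a reward and uses up resources. The
regret of a policy is the expected amount by which its reward falls short of
the best allocation in hindsight.

For network revenue management, \citet{JK12} obtained $O(1)$ regret by
re-solving a fluid linear program (LP), which they assumed to be nondegenerate.
\citet{BW20} and \citet{VB21} removed this assumption, and \citet{LWZ24} also
allowed unknown arrival probabilities. All of these policies solve LPs. Dual
first-order policies avoid LPs, but their general guarantee is $O(\sqrt T)$
\citep{BLM23}.

\citet{LZ26} closed this gap with a primal policy that makes one block-gradient
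update per period. They proved that its regret is $O(1)$, without
nondegeneracy, whenever it is given a slowly changing and usually accurate
forecast of the remaining demand. \citet{LWZ26} have since adapted the method to
multinomial logit choice.

The proof of \citet{LZ26}, which to our knowledge is the only earlier proof of
their theorem, controls the distance from the iterate to the moving optimal set
of the fluid LP. It uses two theorems of \citet{MS87}, an extension of the LP
error bound to infeasible points, and a bound on the movement of the optimal
set. It then solves a recursion for the high moments of the resource overuse,
derives a second recursion for the high moments of the distance, and sums the
latter by parts.

\subsection{Main results}

We give a self-contained proof of the main theorem of
\citet[Theorem~3.1]{LZ26} that needs none of the steps just listed. It rests on
three observations.
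\begin{itemize}
\item The loss in a period is at most the reduced cost of the executed action
at a vertex of the dual polyhedron. There are finitely many vertices, so a small
reduced cost is zero. It is therefore enough for the iterate to be nearly
feasible and nearly optimal \emph{in value}.
\item As long as every type is updated regularly, a resource that is noticeably
overused now was overused even more a short time ago. Overuse is bounded, so
this cannot happen. This gives near feasibility.
\item The standard telescoping inequality for gradient steps, used twice, shows
that the best recent iterate is nearly optimal and that the current iterate is
close to it. This gives near optimality.
\end{itemize}

Several ingredients come from earlier work. The decomposition into one-period
losses is the compensated coupling of \citet{VB21}. \citet{CLY24} express regret
through reduced costs at a fixed dual solution, and \citet{CW25} use the dual
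prices of the hindsight problem. \citet[Section~4.2]{LWZ26} work with the
vertices of the dual polyhedron and their slacks in the logit model. Comparing
the last iterate with an earlier one is a device of \citet{Z04} and
\citet{SZ13}. From \citet{LZ26} we keep the insight that a fixed accuracy
suffices, the observation that an overused resource has a large coordinate that
an update reduces, and the one-step estimate in a weighted norm of the kind used
by \citet{RT14}. Our contribution is the backward argument for the overuse and a
way of combining these ideas that removes the optimal set from the analysis.

Section~\ref{sec:model} describes the model, and Section~\ref{sec:algorithm}
states the policy and the theorem. Section~\ref{sec:lp} proves two elementary
facts about the fluid LP. Section~\ref{sec:regret} proves the theorem, and
Section~\ref{sec:conclusion} concludes.

\section{Model and problem formulation}\label{sec:model}

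The model, the assumptions, and the policy are those of \citet{LZ26}.
Inequalities between vectors and the positive part $\pos\cdot$ are
coordinatewise, $\one$ is the all-ones vector, and $\mathbf e_j$ is the $j$th
unit vector.

\subsection{Online resource allocation}

There are $d$ resources and $m$ request types. Type $j$ has the actions
$\cA_j=\{1,\ldots,K_j\}$, with rewards $r_{ja}\ge0$ and consumption vectors
$w_{ja}\in\R_+^d$. Action $0$ is rejection, with $r_{j0}=0$ and $w_{j0}=0$. In
period $t=1,\ldots,T$, the policy sees the type $J_t$ and executes an action
$U_t\in\cA_{J_t}\cup\{0\}$ that fits, meaning that $w_{J_tU_t}$ is at most the
remaining capacity $C_t$. Then $C_{t+1}=C_t-w_{J_tU_t}$. The initial capacity
$C_1\in\R_+^d$ is arbitrary; in particular, it may be proportional to $T$. Let
$\REV_T:=\sum_tr_{J_tU_t}$, and let $\OPT_T$ be the largest reward attainable
with knowledge of $J_1,\ldots,J_T$. The regret is $\Reg_T:=\E[\OPT_T-\REV_T]$.

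Let $K:=\sum_jK_j$. A vector $y\in\R^K$ has the blocks
$y_j=(y_{ja})_{a\in\cA_j}$. Let $r\in\R^K$ collect the rewards, and let
$W\in\R^{d\times K}$ have the columns $w_{ja}$. For $c\in\R_+^d$ and
$\eta\in\R_+^m$, put
\[
 \cY_j(\eta_j):=\{x\in\R_+^{K_j}:\one^\top x\le\eta_j\},\quad
 \cY(\eta):=\prod_{j}\cY_j(\eta_j),\quad
 \cP(c,\eta):=\{y\in\cY(\eta):Wy\le c\}.
\]
The fluid LP with capacity $c$ and demand $\eta$ is
\[
 \Phi(c,\eta):=\max\{r^\top y:y\in\cP(c,\eta)\}.
\]
Fix numbers $0<\omega\le1\le\bar w$ such that all positive entries of $W$ lie in
$[\omega,\bar w]$. When $\eta$ is a probability vector, every $y\in\cY(\eta)$
satisfies $\norm y_1\le1$ and $Wy\le\bar w\one$.

\subsection{Arrivals and forecasts}

The arrivals may be dependent and nonstationary, but they are not affected by
the decisions. Write $s_t:=T-t+1$ and $\ell_t:=\min\{t,s_t\}$. The remaining
demand is $N_t:=\sum_{u=t}^T\mathbf e_{J_u}$, and its proportions are
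$\nu_t:=N_t/s_t$. The $\sigma$-field $\cF_t$ records the initial information and
the arrivals and random choices of periods $1,\ldots,t$. In period $t$, the
policy has a forecast $\eta_t$ of $\nu_t$, which is an $\cF_{t-1}$-measurable
probability vector. The constants in the next two assumptions do not depend on
$T$.

\begin{assumption}\label{ass:change}
For some $D\ge0$, we have $\norm{\eta_{t+1}-\eta_t}_2\le D/\ell_t$ for all $t<T$
and all sample paths.
\end{assumption}

\begin{assumption}\label{ass:accuracy}
For some $p_0>0$ and some function $\Lambda:(0,\infty)\to[0,\infty)$,
\[
 \sum_{t=1}^T\Prob\bigl(\norm{\eta_t-\nu_t}_2>\rho\ \text{ or }\
 \eta_{t,J_t}<p_0\bigr)\le\Lambda(\rho),\qquad\rho>0.
\]
\end{assumption}

\citet[Proposition~2.1]{LZ26} exhibit such forecasts for several independent and
Markov-modulated arrival models. Those examples are applications of the theorem
and play no part in its proof.

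\section{Algorithm and main result}\label{sec:algorithm}

\subsection{The policy}

The parameters are an exponent $\gamma\in(0,1)$ and constants
$L_1,\ldots,L_m>0$. In period $t$, the policy updates the block of an
$\cF_t$-measurable type $I_t$ such that
\begin{equation}\label{eq:sampling}
 \Prob(I_t=j\mid\cF_{t-1})=\vartheta_j,\qquad j=1,\ldots,m,
\end{equation}
where $\vartheta$ is a fixed distribution with
$\vartheta_{\min}:=\min_j\vartheta_j>0$. For independent and identically
distributed arrivals, one may take $I_t=J_t$. The state $q_{t,j}\in\cY_j(1)$
lists the fractions of type $j$ that are assigned to its actions, and
$q_{t,j0}:=1-\one^\top q_{t,j}$ is the rejected fraction. We write $\Pi$ for
Euclidean projection.

\begin{algorithm}[H]
\caption{The primal first-order policy of \citet{LZ26}}\label{alg:policy}
\begin{algorithmic}[1]
\State Start from $q_1=0$.
\For{$t=1,\ldots,T$}
 \State Let $\kappa_t=\ell_t^{-\gamma}$, $c_t=C_t/s_t$, and
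 $y_{t,j}=\eta_{t,j}q_{t,j}$ for all $j$.
 \State Form the overuse $v_t=\pos{Wy_t-c_t}$ and the direction
 $g_t=\kappa_tr-W^\top v_t$.
 \State Observe $J_t$ and choose $I_t$.
 \State Let $\widehat y_{t,j}=\Pi_{\cY_j(\eta_{t,j})}(y_{t,j}+g_{t,j}/L_j)$ for
 $j=I_t$, and $\widehat y_{t,j}=y_{t,j}$ for $j\ne I_t$.
 \State For all $j$, let $q_{t+1,j}=\widehat y_{t,j}/\eta_{t,j}$ if
 $\eta_{t,j}>0$, and $q_{t+1,j}=q_{t,j}$ otherwise.
 \State Select the smallest $a_t^*\in\cA_{J_t}\cup\{0\}$ that maximizes
 $q_{t+1,J_ta}$.
 \State Execute $U_t=a_t^*$ if this action fits, and $U_t=0$ otherwise.
\EndFor
\end{algorithmic}
\end{algorithm}

The direction $g_t$ is $\kappa_t$ times the gradient at $y_t$ of the penalized
reward $r^\top y-\norm{\pos{Wy-c_t}}_2^2/(2\kappa_t)$. The vectors $c_t$, $y_t$,
$v_t$, and $g_t$ are $\cF_{t-1}$-measurable, and
$\widehat y_{t,j}=\eta_{t,j}q_{t+1,j}$ for every $j$.

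\subsection{Main result}

\begin{theorem}[\citealp{LZ26}]\label{thm:regret}
Let Assumptions~\ref{ass:change} and~\ref{ass:accuracy} and
condition~\eqref{eq:sampling} hold. For every $\gamma\in(0,1)$ and all
$L_1,\ldots,L_m>0$, there is a finite constant $C$, independent of $T$, such
that Algorithm~\ref{alg:policy} satisfies $\Reg_T\le C$ for all $T\ge1$.
\end{theorem}

Our constant depends on $W$, $r$, the menus, $\gamma$, the $L_j$,
$\vartheta_{\min}$, $D$, $p_0$, and one value of $\Lambda$. These are the same
quantities as in the original proof, although the point at which we evaluate
$\Lambda$ also depends on $r$.

\subsection{Overview of the analysis}

We call $y\in\cY(\eta)$ an \emph{$\varepsilon$-solution} for $(c,\eta)$ if
\[
 Wy\le c+\varepsilon\one
 \qquad\text{and}\qquad
 r^\top y\ge\Phi(c,\eta)-\varepsilon.
\]
The regret is at most the expected sum of bounded one-period losses
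(Lemma~\ref{lem:loss}). For a suitable fixed $\varepsilon$, a period causes no
loss if the forecast is accurate, enough periods remain, and $\widehat y_t$ is
an $\varepsilon$-solution for $(c_t,\eta_t)$ (Proposition~\ref{prop:zero}). Once
$\ell_t$ exceeds a constant, the last condition fails with probability at most
$\ell_t^{-2}$ (Proposition~\ref{prop:tracking}), and these probabilities have a
bounded sum. We bound each of them separately, by looking only at a short window
that ends in period $t$.

\section{Properties of the fluid LP}\label{sec:lp}

\subsection{Dual vertices}

For $\pi=(\lambda,\beta)\in\R_+^d\times\R_+^m$, the reduced cost of action
$a\in\cA_j\cup\{0\}$ is
\[
 \Delta_{ja}(\pi):=\lambda^\top w_{ja}+\beta_j-r_{ja}.
\]
The dual feasible set of the fluid LP consists of the vectors $\pi\ge0$ whose
reduced costs are all nonnegative. This polyhedron is nonempty, contains no
line, and does not depend on $(c,\eta)$. Let $\cV$ be its finite set of
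vertices. The fluid LP is feasible and bounded, so strong duality holds and the
dual minimum is attained at a vertex \citep[Chapters~2 and~4]{BT97}:
\begin{equation}\label{eq:duality}
 \Phi(b)=\min_{\pi\in\cV}\pi^\top b,\qquad b=(c,\eta)\ge0.
\end{equation}
A minimizer is called optimal for $b$. Let $M:=\max_{\pi\in\cV}\norm\pi_1$.
Since $\cV$ is finite, we can fix $0<\Delta_{\min}\le\bar R$ such that every
reduced cost at every vertex lies in $\{0\}\cup[\Delta_{\min},\bar R]$.

The first lemma is an approximate form of complementary slackness.

\begin{lemma}\label{lem:slackness}
Let $y$ be an $\varepsilon$-solution for $b=(c,\eta)$, and put
$y_{j0}:=\eta_j-\one^\top y_j$. If $\pi\in\cV$ is optimal for $b'\ge0$, then,
for every $j$ and every $a\in\cA_j\cup\{0\}$,
\[
 y_{ja}\Delta_{ja}(\pi)\le(M+1)\varepsilon+2M\norm{b-b'}_\infty.
\]
\end{lemma}

\begin{proof}
The products $y_{ja}\Delta_{ja}(\pi)$ are nonnegative, and their sum is
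\[
 \lambda^\top Wy+\beta^\top\eta-r^\top y\le\pi^\top b-\Phi(b)+(M+1)\varepsilon.
\]
Let $\pi^*\in\cV$ be optimal for $b$. Since $(\pi-\pi^*)^\top b'\le0$, we have
$\pi^\top b-\Phi(b)\le(\pi-\pi^*)^\top(b-b')\le2M\norm{b-b'}_\infty$.
\end{proof}

\subsection{Restoring feasibility}

The next repair does not depend on $(c,\eta)$, so it works for many LPs at once.

\begin{lemma}\label{lem:repair}
Let $(c,\eta)\ge0$ and $\delta\ge0$. If
$x\in\cP(c+\delta\one,\eta+\delta\one)$, then
$z:=\pos{x-(\delta/\omega)\one}$ belongs to $\cP(c,\eta)$.
\end{lemma}

\begin{proof}
Consider a capacity or demand constraint. If its left side is zero at $z$, the
constraint holds. Otherwise, some coordinate with coefficient at least $\omega$
is positive in $z$ and was thus lowered by exactly $\delta/\omega$. No
coordinate was raised, so the left side fell by at least $\delta$.
\end{proof}

\section{Regret analysis}\label{sec:regret}

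\subsection{One-period loss}

Following \citet{VB21}, define the loss in period $t$ by
\[
 R_t:=\Phi(C_t,N_t)-r_{J_tU_t}-\Phi(C_{t+1},N_{t+1}),
\]
where $N_{T+1}=0$. Let $\pi_t\in\cV$ be optimal for $(C_{t+1},N_{t+1})$, the
hindsight problem that remains \emph{after} the decision.

\begin{lemma}\label{lem:loss}
On every sample path, $\OPT_T-\REV_T\le\sum_{t=1}^TR_t$ and
$R_t\le\Delta_{J_tU_t}(\pi_t)\le\bar R$.
\end{lemma}

\begin{proof}
The losses add up to $\Phi(C_1,N_1)-\REV_T$. The action counts of the hindsight
optimum lie in $\cP(C_1,N_1)$, so $\OPT_T\le\Phi(C_1,N_1)$. For the second
claim, \eqref{eq:duality} gives
\[
 \Phi(C_t,N_t)\le\pi_t^\top(C_t,N_t)
 =\Phi(C_{t+1},N_{t+1})+\pi_t^\top(w_{J_tU_t},\mathbf e_{J_t}),
\]
and the last term equals $r_{J_tU_t}+\Delta_{J_tU_t}(\pi_t)$.
\end{proof}

\subsection{Bounding the one-period loss for approximate solutions}

Let $p:=p_0/(K+1)$, and fix $\varepsilon>0$ so small that
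\begin{equation}\label{eq:epsilon}
 2\varepsilon<p\omega
 \qquad\text{and}\qquad
 (5M\bar w+1)\varepsilon<p\Delta_{\min}.
\end{equation}

\begin{proposition}\label{prop:zero}
Suppose that $s_t\ge1/\varepsilon$, $\norm{\eta_t-\nu_t}_2\le\varepsilon$, and
$\eta_{t,J_t}\ge p_0$. If $\widehat y_t$ is an $\varepsilon$-solution for
$(c_t,\eta_t)$, then $R_t\le0$.
\end{proposition}

\begin{proof}
Write $j=J_t$ and $a=a_t^*$. The selected action has the largest of at most
$K+1$ fractions that sum to one. Hence $\widehat y_{t,ja}\ge p$, where
$\widehat y_{t,j0}$ is defined as in Lemma~\ref{lem:slackness}.

We first check that $a$ fits. If $w_{ja,i}>0$, then $w_{ja,i}\ge\omega$, and
\eqref{eq:epsilon} gives
\[
 c_{t,i}\ge(W\widehat y_t)_i-\varepsilon\ge pw_{ja,i}-\varepsilon
 \ge pw_{ja,i}/2\ge\varepsilon w_{ja,i}.
\]
Thus $C_{t,i}=s_tc_{t,i}\ge w_{ja,i}$, and $U_t=a$.

The vertex $\pi_t$ is optimal for
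$b':=(C_{t+1},N_{t+1})/s_t=(c_t-w_{ja}/s_t,\ \nu_t-\mathbf e_j/s_t)$, and each
coordinate of $b'$ is within $2\bar w\varepsilon$ of that of $(c_t,\eta_t)$.
Lemma~\ref{lem:slackness} gives
$p\Delta_{ja}(\pi_t)\le(5M\bar w+1)\varepsilon<p\Delta_{\min}$. Therefore
$\Delta_{ja}(\pi_t)=0$, and $R_t\le0$ by Lemma~\ref{lem:loss}.
\end{proof}

\subsection{Tracking the optimal value of the fluid LP}\label{subsec:tracking}

In this subsection, all constants, including those in $O(\cdot)$ and
$\Omega(\cdot)$, depend only on $W$, $r$, the menus, $\gamma$, the $L_j$,
$\vartheta_{\min}$, and $D$. Let $\alpha:=\min\{\gamma,1-\gamma\}/10$.

\begin{proposition}\label{prop:tracking}
There are constants $A$ and $\ell_*$ such that, whenever $\ell_t\ge\ell_*$, the
vector $\widehat y_t$ is an $A\ell_t^{-\alpha}$-solution for $(c_t,\eta_t)$ with
probability at least $1-\ell_t^{-2}$.
\end{proposition}

Fix $t$, write $\ell=\ell_t$ and $\kappa=\kappa_t$, and assume throughout that
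$\ell$ exceeds a sufficiently large constant. Set
\[
 h:=\lceil\ell^\alpha\rceil,\qquad
 n:=h\lceil1/\kappa\rceil,\qquad
 \zeta:=h^2\kappa.
\]
Here $h$ will bound the time between updates of a type, $\zeta$ will bound the
overuse, and the window is $[t-2n,t]$. By the choice of $\alpha$, both $\kappa$
and $1/(\kappa\ell)$ are $O(h^{-10})$. Consequently,
\begin{equation}\label{eq:scales}
 h\le n\kappa\le2h,\qquad
 \zeta=O(h^{-8}),\qquad
 n\zeta^2=O(h^{-5}),\qquad
 n/\ell=O(h^{-9}).
\end{equation}
In particular, $2n\le\ell/2$. The window thus lies inside the horizon, and each
period $u$ in it satisfies $|\ell_u-\ell|\le\ell/2$,
$\kappa/2\le\kappa_u\le2\kappa$, and $s_u\ge\ell$.

We record two facts about the periods in the window. First, for $u<t$,
\begin{equation}\label{eq:drift}
 \norm{y_{u+1}-\widehat y_u}_2\le\norm{\eta_{u+1}-\eta_u}_2\le\frac{2D}\ell,
 \qquad
 c_{u+1}\ge\frac{C_{u+1}}{s_u}\ge c_u-\frac{\bar w}\ell\one.
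\end{equation}
The bounds on the left follow from
$y_{u+1,j}-\widehat y_{u,j}=(\eta_{u+1,j}-\eta_{u,j})q_{u+1,j}$ and
Assumption~\ref{ass:change}. Second, the projection of a vector $x$ onto
$\cY_j(\eta_j)$ is at most $\pos x$. Indeed, lowering a coordinate that exceeds
$\pos{x_a}$ to this value keeps a point in the set and moves it closer to $x$.
Hence, for $j=I_u$,
\begin{equation}\label{eq:coordinate}
 \widehat y_{u,ja}\le\pos{y_{u,ja}+g_{u,ja}/L_j}\le y_{u,ja}+O(\kappa),
\end{equation}
where the last step uses $g_u\le\kappa_ur$.

Let $\cE_1$ be the event that every type is updated at least once in any $h$
consecutive periods of $[t-2n,t-1]$. By \eqref{eq:sampling},
\begin{equation}\label{eq:prob1}
 \Prob(\cE_1^c)\le2nm(1-\vartheta_{\min})^h.
\end{equation}

\begin{lemma}\label{lem:overuse}
On $\cE_1$, we have $v_u\le\zeta\one$ for every $u\in[t-n,t]$.
\end{lemma}

\begin{proof}
By \eqref{eq:drift}, \eqref{eq:coordinate}, and $1/\ell\le\kappa$, each
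coordinate rises by at most $O(\kappa)$ from one term of the sequence
$\ldots,y_u,\widehat y_u,y_{u+1},\ldots$ to the next. Likewise, each coordinate
of $c_u$ falls by at most $O(\kappa)$ per period. Over $h$ periods, these
changes add up to $O(h\kappa)=O(\zeta/h)$.

Suppose that $v_{u,i}>\zeta$ for some $u\in[t-2n+h,t]$ and some resource $i$.
Then $(Wy_u)_i>\zeta$, so some pair $(j,a)$ has $w_{ja,i}\ge\omega$ and
$y_{u,ja}>\zeta/(K\bar w)$. Choose $\tau\in[u-h,u-1]$ with $I_\tau=j$. Looking
back from period $u$, we find
\[
 \widehat y_{\tau,ja}\ge y_{u,ja}-O(\zeta/h)>0,
 \qquad
 v_{\tau,i}\ge\zeta-O(\zeta/h).
\]
Thus $g_{\tau,ja}\le\kappa_\tau r_{ja}-\omega v_{\tau,i}\le-\omega\zeta/2$.
Since $\widehat y_{\tau,ja}>0$, the positive part in \eqref{eq:coordinate} can
be dropped, so the update in period $\tau$ lowers this coordinate by at least
$\omega\zeta/(2L_j)$. This lowers $(Wy-c)_i$ by at least
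$\omega^2\zeta/(2L_j)$, while all other changes between periods $u-h$ and $u$
raise it by at most $O(\zeta/h)$. Therefore,
\[
 v_{u-h,i}\ge v_{u,i}+\sigma\zeta,
 \qquad\sigma:=\frac{\omega^2}{4\max_jL_j}.
\]
In particular, $v_{u-h,i}>\zeta$. If $u\ge t-n$, we can apply this step
$n/h\ge1/\kappa$ times in succession, which gives
$v_{u-n,i}\ge\sigma\zeta/\kappa=\sigma h^2$. For large $\ell$, this contradicts
$v_{u-n}\le Wy_{u-n}\le\bar w\one$.
\end{proof}

We turn to the reward. For $u\in[t-n,t]$, let $\widetilde g_u$ be the vector
whose block $j=I_u$ is $g_{u,j}/\vartheta_j$ and whose other blocks are zero.
Define the sampling noise by $\xi_u:=\widetilde g_u-g_u$ if $v_u\le\zeta\one$,
and by $\xi_u:=0$ otherwise. Then $\xi_u$ is $\cF_u$-measurable,
$\norm{\xi_u}_\infty=O(\zeta)$ on every sample path, and
$\E[\xi_u\mid\cF_{u-1}]=0$ by \eqref{eq:sampling}. Let $\cE_2$ be the event that
\[
 \Bigl|\sum_{u=\tau}^t\xi_u^\top y_u\Bigr|\le h^{-2}
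 \quad\text{and}\quad
 \Bigl\lVert\sum_{u=\tau}^t\xi_u\Bigr\rVert_\infty\le h^{-2}
 \qquad\text{for every }\tau\in[t-n,t].
\]
The Azuma--Hoeffding inequality \citep{H63,A67} states that a sum $S$ of $k$
martingale differences, each at most $B$ in absolute value, satisfies
$\Prob(|S|>x)\le2\exp(-x^2/(2kB^2))$ for $x>0$. The event $\cE_2$ involves
$(K+1)(n+1)$ such sums, with $x=h^{-2}$ and $kB^2=O(n\zeta^2)=O(h^{-5})$. Hence,
\begin{equation}\label{eq:prob2}
 \Prob(\cE_2^c)\le2(K+1)(n+1)e^{-\Omega(h)}.
\end{equation}
The next lemma uses the norm given by
$\norm y^2:=\sum_j(L_j/\vartheta_j)\norm{y_j}_2^2$. It is a pathwise statement,
so $\tau$ and $x$ may be chosen with knowledge of the whole window.

\begin{lemma}\label{lem:comparison}
Suppose that $\cE_1\cap\cE_2$ occurs. Let $\tau\in[t-n,t]$, and let $x$ satisfy
$\norm x_1\le1$ and $x\in\cP(c_u+h^{-3}\one,\eta_u+h^{-3}\one)$ for every
$u\in[\tau,t]$. Then
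\begin{equation}\label{eq:comparison}
 \norm{\widehat y_t-x}^2\le\norm{y_\tau-x}^2
 +2\sum_{u=\tau}^t\kappa_u\,r^\top(y_u-x)+O(h^{-2}).
\end{equation}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:repair} gives a single vector $z$, with $0\le z\le x$ and
$\norm{x-z}_\infty\le h^{-3}/\omega$, that lies in $\cP(c_u,\eta_u)$ for every
$u\in[\tau,t]$. Since $\sum_{u=\tau}^t\kappa_u=O(h)$, replacing $x$ by $z$
changes each side of \eqref{eq:comparison} by $O(h^{-2})$. It thus suffices to
prove the inequality for $z$.

Let $u\in[\tau,t]$ and $j=I_u$. The projection is nonexpansive and fixes $z_j$,
so $\norm{\widehat y_{u,j}-z_j}_2\le\norm{y_{u,j}-z_j+g_{u,j}/L_j}_2$. By
Lemma~\ref{lem:overuse}, $\norm{g_u}_2=O(\zeta)$ and
$\widetilde g_u=g_u+\xi_u$. Squaring, multiplying by $L_j/\vartheta_j$, and
adding the unchanged blocks, we obtain
\[
 \norm{\widehat y_u-z}^2\le\norm{y_u-z}^2+2(g_u+\xi_u)^\top(y_u-z)+O(\zeta^2).
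\]
Because $Wz\le c_u$, we have $v_u^\top W(y_u-z)\ge v_u^\top(Wy_u-c_u)\ge0$, and
so $g_u^\top(y_u-z)\le\kappa_ur^\top(y_u-z)$. For $u<t$, \eqref{eq:drift} gives
$\norm{y_{u+1}-z}^2\le\norm{\widehat y_u-z}^2+O(1/\ell)$. Now sum over $u$. On
$\cE_2$, the terms $2\xi_u^\top(y_u-z)$ add up to at most $4h^{-2}$, since
$\norm z_1\le1$. The other errors add up to $O(n\zeta^2+n/\ell)=O(h^{-5})$ by
\eqref{eq:scales}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tracking}]
Since $n\le\ell$ and $h\ge\ell^\alpha$, the bounds \eqref{eq:prob1} and
\eqref{eq:prob2} have a sum of at most $\ell^{-2}$ for large $\ell$. Suppose
that $\cE_1\cap\cE_2$ occurs. Lemma~\ref{lem:overuse} and \eqref{eq:coordinate}
give $W\widehat y_t\le c_t+O(\zeta)\one$. It remains to bound the reward.

Let $x^*$ be an optimal solution of the fluid LP for $(c_t,\eta_t)$, and let
$\tau^*$ maximize $r^\top y_u$ over $u\in[t-n,t]$. We check that
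Lemma~\ref{lem:comparison} applies to both $(\tau,x)=(t-n,x^*)$ and
$(\tau,x)=(\tau^*,y_{\tau^*})$. By \eqref{eq:drift}, both vectors violate the
demand constraints of any period in $[t-n,t]$ by at most $2Dn/\ell$. For the
capacity constraints,
\begin{align*}
 c_u&\ge C_t/s_u\ge(1-n/\ell)Wx^*\ge Wx^*-(n\bar w/\ell)\one,
 &&u\in[t-n,t],\\
 c_u&\ge c_{\tau^*}-(n\bar w/\ell)\one\ge Wy_{\tau^*}-(\zeta+n\bar w/\ell)\one,
 &&u\in[\tau^*,t].
\end{align*}
The first line uses $C_u\ge C_t\ge s_tWx^*$, and the second uses
\eqref{eq:drift} and Lemma~\ref{lem:overuse}. By \eqref{eq:scales}, all
violations are $O(h^{-8})$, and hence at most $h^{-3}$.

For $(t-n,x^*)$, inequality \eqref{eq:comparison} and the choice of $\tau^*$
give
\[
 0\le O(1)+2\bigl(r^\top y_{\tau^*}-\Phi(c_t,\eta_t)\bigr)
 \sum_{u=t-n}^t\kappa_u.
\]
The sum is at least $h/2$, so $r^\top y_{\tau^*}\ge\Phi(c_t,\eta_t)-O(1/h)$. For
$(\tau^*,y_{\tau^*})$, the first term on the right of \eqref{eq:comparison} is
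zero and every term of the sum is nonpositive, so
$\norm{\widehat y_t-y_{\tau^*}}=O(1/h)$. Together, these bounds give
$r^\top\widehat y_t\ge\Phi(c_t,\eta_t)-O(1/h)$. Thus $\widehat y_t$ is an
$O(1/h)$-solution, and $1/h\le\ell^{-\alpha}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:regret}}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
Take $\varepsilon$ from \eqref{eq:epsilon}, and let
$\bar\ell:=\max\{\ell_*,1/\varepsilon,(A/\varepsilon)^{1/\alpha}\}$. If
$\ell_t\ge\bar\ell$, then $s_t\ge1/\varepsilon$ and
$A\ell_t^{-\alpha}\le\varepsilon$. Propositions~\ref{prop:zero}
and~\ref{prop:tracking} and a union bound then give
\[
 \Prob(R_t>0)\le\ell_t^{-2}
 +\Prob\bigl(\norm{\eta_t-\nu_t}_2>\varepsilon\ \text{ or }\
 \eta_{t,J_t}<p_0\bigr).
\]
The sequence $\ell_1,\ldots,\ell_T$ takes each value at most twice. Hence at
most $2\bar\ell$ periods have $\ell_t<\bar\ell$, and $\sum_t\ell_t^{-2}\le4$. By
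Lemma~\ref{lem:loss} and Assumption~\ref{ass:accuracy},
\[
 \Reg_T\le\bar R\sum_{t=1}^T\Prob(R_t>0)
 \le\bar R\bigl(2\bar\ell+4+\Lambda(\varepsilon)\bigr)
\]
for every $T\ge1$. The right side does not depend on $T$.
\end{proof}

\begin{remark}
The proof also covers the variants in \citet[Remark~5.8]{LZ26}. The state at the
start of a window is arbitrary, so any $q_1\in\cY(\one)$ is allowed. When
$a_t^*$ does not fit, any action that fits may be executed, because
Lemma~\ref{lem:loss} and Section~\ref{subsec:tracking} use no other property of
$U_t$.
\end{remark}

\section{Concluding remarks}\label{sec:conclusion}

We have derived the constant regret bound of \citet{LZ26} from accuracy in
objective value and feasibility alone. Degeneracy needs no special treatment,
because the gap $\Delta_{\min}$ is taken over all dual vertices and does not
depend on the capacity or the demand. We have not tried to optimize the exponent
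$\alpha$ or the constant $C$, and we do not claim that $C$ improves on the
original constant.

Lemmas~\ref{lem:repair} and~\ref{lem:overuse} rely on the nonnegativity of $W$,
and Proposition~\ref{prop:zero} relies on the finiteness of $\cV$. It would be
interesting to know whether the window argument can be adapted to actions that
replenish resources or to continuously distributed rewards.

\end{document}
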